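# On the complexity of switching paths polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffman's switching paths polyhedra are given by totally dual integral systems with a supermodular right-hand side $r$. We study linear optimization over them when $r$ is known through its values. Let there be $n$ elements, and let $r$ take values in $\{0,\dots,R\}$. If no path contains another and paths are switched by an abstract form of loop erasure, we solve the separation problem with $n^{O(\log nR)}$ oracle calls. The exponent has the best possible order whenever $n^{\gamma}\le R\le 2^{n^{1-\gamma}}$ for a fixed $\gamma>0$. For unrestricted $R$, separation and optimization need $2^{\Omega(n)}$ values of $r$, even for the $s$–$t$ paths of a planar digraph.

## 1. Introduction

Let $\mathcal S$ be the family of simple $s$–$t$ paths of a digraph. Two paths through a common arc can exchange their final parts, and erasing loops gives two paths again. Suppose that an integer function $r\ge0$ on $\mathcal S$ never loses total value under this operation. Hoffman [3] proved that the system

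$$x\ge 0,\qquad x(P)\ge r(P)\quad (P\in\mathcal S) \tag{1.1}$$

is then totally dual integral. His theorem holds for abstract families of paths, and Gröflin [1] extended it to signed paths and to bounds on the variables.

These proofs give no algorithm. For the submodular set functions behind other general min-max theorems, a subroutine for function values is enough to optimize in polynomial time [2]. We ask whether this is so for (1.1).

McCormick [9] gave a polynomial algorithm for $r\equiv1$, using an oracle that finds a path inside a given set. With the same oracle, Matuschke [7] computed shortest paths, which separates (1.1) when $r$ is a constant minus a nonnegative length. For general $r$, Martens and McCormick [6] gave a polynomial algorithm that assumes a separation oracle for (1.1). A similar assumption is made in [8]. What remains is separation itself, the counterpart for paths of submodular function minimization.

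We show that separation cannot be done in polynomial time from the values of $r$, even in an ordinary planar network. If the values are polynomially bounded, no path contains another, and switching is by loop erasure, then it can be done in quasi-polynomial time. In this class quasi-polynomial time is also necessary.

The algorithm rests on a principle of optimality: of two initial segments ending in the same element, one is at least as good as the other for all continuations. It is hard to tell which one. If we decide from approximate solutions of subproblems, however, a wrong decision costs only half their error. These costs can be charged to disjoint pieces of a path, so each level of recursion halves the error per element.

Section 2 gives the model and the two theorems. Section 3 contains the examples that prove the lower bounds, and applications. Section 4 shows how to compare initial segments, and Section 5 proves the upper bound.

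## 2. Switching clutters

Let $U$ be a set of $n\ge2$ elements. Let $\mathcal S$ be a nonempty family of nonempty sequences of distinct elements of $U$, called *paths*. We write concatenation by juxtaposition and regard a sequence as a set when convenient. Initial and terminal segments may be empty. A *head* is an initial segment of a path.

**Definition 2.1.** $\mathcal S$ is a *switching clutter* if:

(2.1) no path is contained, as a set, in another path;

(2.2) whenever $AB$ and $A'B'$ are paths and $A,A'$ end in the same element, the set $A'\cup B$ contains a path.

Condition (2.2) is Hoffman's axiom. Both conditions survive reversing all paths. They also pass to every nonempty *restriction* $\{P\in\mathcal S:P\subseteq X\}$, where $X\subseteq U$.

In the situation of (2.2), a *join* of $A'$ and $B$ is a path consisting of an initial segment of $A'$ followed by a terminal segment of $B$. By Lemma 4.2, joins exist, and exactly one of them has the shortest terminal segment. We denote it by $A'\circ B$ and say that it is obtained by *loop erasure*.

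**Definition 2.2.** A function $r$ on $\mathcal S$ is *supermodular* if, in the situation of (2.2),

$$r(A'\circ B)+r(A\circ B')\ \ge\ r(AB)+r(A'B'). \tag{2.3}$$

Passing to a restriction does not change the joins of its paths, so it preserves supermodularity.

**Example 2.3.** The simple $s$–$t$ paths of a digraph, as sequences of arcs, form a switching clutter. To obtain $A'\circ B$, take the last vertex of $B$ that lies on $A'$. Follow $A'$ up to that vertex and $B$ from there on.

**Example 2.4.** The minimal members of any family satisfying (2.2) form a switching clutter. For $a\in\mathbf R_+^U$ and a constant $\rho$, the function $r(P)=\rho-a(P)$ is supermodular.

From now on $r:\mathcal S\to\{0,\dots,R\}$ is supermodular, and the integer $R\ge1$ is given. We access $\mathcal S$ and $r$ through the following *oracle*. Given $X\subseteq U$, it returns a path $P\subseteq X$, with its order and the value $r(P)$, or reports that there is none. This is the oracle of [9] with the value added. By (2.1), one call tests whether a given sequence is a path and, if so, evaluates it.

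**Theorem 2.5.** *Let $\mathcal S$ be a switching clutter, let $r:\mathcal S\to\{0,\dots,R\}$ satisfy (2.3), and put $\mu=\min\{R,\log_2(nR)\}$.*

a) *For any $x\ge0$, a path minimizing $x(P)-r(P)$ can be found deterministically with $n^{O(\mu)}$ oracle calls and arithmetic operations.*

b) *A rational linear function can be minimized subject to (1.1) and integer bounds on the variables in oracle time $n^{O(\mu)}$ times a polynomial in the encoding length of the data. If an optimum exists, we obtain an integer optimal solution.*

**Theorem 2.6.** *Consider either of two problems: deciding whether a given $x$ satisfies (1.1), and minimizing $x(U)$ subject to (1.1). Allow randomized algorithms that know $\mathcal S$ and are correct with probability at least $2/3$ for every $r$ satisfying (2.3) with values in $\{0,\dots,R\}$.*

a) *Let $k=1+\lfloor\log_2R\rfloor$, and suppose that $m=\lfloor (n-1)/(2k)\rfloor\ge2$. Some switching clutter on $n$ elements requires $m^{k+1}/3$ oracle calls.*

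b) *For every $k\ge1$ there is a planar digraph with $8k-3$ arcs whose simple source–sink paths require $2^k/3$ oracle calls, with $R=2^{k-1}$.*

c) *If $r$ is instead given by a Boolean circuit, with (2.3) promised, then neither problem has a polynomial algorithm on these digraphs unless $\mathrm{NP}=\mathrm{RP}$.*

The two theorems immediately give the following.

**Corollary 2.7.** *Fix $0<\gamma<1$. For switching clutters and functions satisfying (2.3), the separation problem has oracle complexity $n^{\Theta(\log R)}$ in the range $n^\gamma\le R\le2^{n^{1-\gamma}}$. For an arbitrary bound $R=R(n)$, the complexity is polynomial in $n$ if and only if $R$ is bounded.*

The lower bounds apply a fortiori to the larger classes of polyhedra in [3] and [1].

## 3. Examples and applications

**3.1. Hiding a path.** As in the oracle bounds for matroids [4], we hide one exceptional object among many. Suppose that all paths begin with the same element $z$, and that each has a *depth* $d(P)\in\{1,\dots,k\}$ with the following property.

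(3.1) Switching two paths either returns the same pair, or returns two paths of a common depth smaller than the depth of each original path.

**Lemma 3.1.** *Put $R_0=2^{k-1}$ and $r_0(P)=R_0-2^{d(P)-1}$. For a path $Z$ of depth $k$, let $r_Z$ agree with $r_0$ except that $r_Z(Z)=R_0$. Then $r_0$ and all $r_Z$ are supermodular. If $N$ paths have depth $k$, both problems of Theorem 2.6 require $N/3$ oracle calls.*

**Proof.** Only the second alternative of (3.1) needs checking. Let $i$ be the new depth. The original paths are distinct, so one of them differs from $Z$ and has value at most $R_0-2^i$. The other has value at most $R_0$. Their total is therefore at most $2(R_0-2^{i-1})$, which is the total value of the new paths.

Since every path contains $z$, the minimum of $x(U)$ is the largest value of $r$. This is $R_0-1$ for $r_0$ and $R_0$ for $r_Z$. Likewise, the vector with $R_0-1$ at $z$ and zero elsewhere satisfies (1.1) for $r_0$ but not for $r_Z$.

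Let the oracle choose its paths independently of $r$, and run an algorithm making at most $q$ calls on $r_0$. Some $Z$ of depth $k$ is returned with probability at most $q/N$. Until $Z$ is returned, the runs on $r_0$ and $r_Z$ coincide. Hence $q/N\ge1/3$. ∎

**3.2. Words.** Take elements $z$, $p_{i,a}$ and $q_{i,a}$, where $1\le i\le k$ and $1\le a\le m$. Let $u,v$ be words of the same length $i$, $1\le i\le k$, over $\{1,\dots,m\}$. Require that they agree in their first $i-1$ letters and, if $i<k$, differ in the last. Each such pair gives a path of depth $i$:

$$[u,v]=z\;p_{1,u_1}\cdots p_{i,u_i}\;q_{i,v_i}\cdots q_{1,v_1}.$$

If $[u,v]\subseteq[u',v']$, then $u,v$ are prefixes of $u',v'$. They cannot be proper prefixes, since their last letters would then both agree and differ. Thus (2.1) holds.

Switching at $z$ returns the same pair. Suppose that $[u,v]$ and $[u',v']$ share $p_{j,a}$. If $u$ and $u'$ agree up to position $j$, switching again returns the same pair. Otherwise let $i<j$ be their first difference. Then

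$$[u_1\dots u_i,\ v'_1\dots v'_i]\qquad\text{and}\qquad[u'_1\dots u'_i,\ v_1\dots v_i]$$

are joins, one in each direction. A join with a shorter terminal segment would consist of two equal words of length less than $k$, which is impossible. So these two paths are the results of loop erasure. At a common element $q_{j,a}$, the same argument applies with the first difference of $v$ and $v'$.

This proves (2.2) and (3.1). There are $2mk+1\le n$ elements and $m^{k+1}$ paths of depth $k$. Adding unused elements and applying Lemma 3.1 proves Theorem 2.6 a).

**3.3. A planar network.** For $1\le i\le k$, let level $i$ consist of two vertices $(i,0)$ and $(i,1)$. Join each vertex to both vertices of the next level by arcs in both directions. Add arcs from a vertex $s'$ to level 1, arcs from level 1 to the sink $t$, and an arc $z$ from the source $s$ to $s'$. There are $8k-3$ arcs.

For a plane drawing, regard $\{s',t\}$ as level 0. Put the two vertices of level $i$ at distance $i+1$ from the origin, on the horizontal axis for even $i$ and on the vertical axis for odd $i$. Put $s$ at the origin.

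A simple $s$–$t$ path with highest level $i$ must visit every lower level on the way up and again on the way down. This uses both vertices of those levels, so it visits level $i$ only once. The paths therefore correspond to the binary words $w$ of lengths $1\le i\le k$:

$$P_w:\quad s,\ s',\ (1,w_1),\dots,(i,w_i),\ (i-1,1-w_{i-1}),\dots,(1,1-w_1),\ t.$$

Give $P_w$ depth $i$. Suppose that $P_w$ and $P_{w'}$ share an arc between levels $j-1$ and $j$. If $w,w'$ agree in their first $j-1$ letters, the paths coincide before that arc or after it, and switching returns the same pair.

Otherwise let $i<j$ be the first difference. After the common arc, $P_{w'}$ visits $(i,1-w'_i)=(i,w_i)$. This is its last vertex on the part of $P_w$ up to that arc. Loop erasure therefore gives $P_{w_1\dots w_i}$, and in the other direction it gives $P_{w'_1\dots w'_i}$. Thus (3.1) holds with $N=2^k$, proving Theorem 2.6 b).

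For c), let $\varphi$ be a formula in $k$ variables with at most one satisfying assignment. Put $r(P_w)=R_0$ if $w$ has length $k$ and satisfies $\varphi$, and $r(P_w)=r_0(P_w)$ otherwise. A circuit for $r$ can be built in polynomial time. By Lemma 3.1 and its proof, $r$ is supermodular and either problem decides whether $\varphi$ is satisfiable. A randomized polynomial algorithm for satisfiability under this promise implies $\mathrm{NP}=\mathrm{RP}$ [10]. This completes the proof of Theorem 2.6. ∎

**3.4. Certificates.** In the network of 3.3, no list of fewer than $2^k$ values of $r_0$ proves that the optimum is $R_0-1$, because some $r_Z$ agrees with the list. So Hoffman's min-max relation does not provide a short certificate of optimality in terms of values of $r$.

**3.5. Flows.** The routine of Theorem 2.5 a) works on every restriction and returns an ordered path together with its value. It therefore supplies the oracle assumed in [6]. Under the hypotheses of Theorem 2.5, a maximum weighted abstract flow can thus be found in quasi-polynomial time when $R$ is polynomial in $n$, and in polynomial time when $R$ is fixed.

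## 4. Exits and the comparison of heads

Let $A$ be a head. An element $v$ is an *exit* of $A$ if, for some proper initial segment $A_0$ of $A$, the sequence $A_0v$ is a head but not an initial segment of $A$. Write $\operatorname{Ex}(A)$ for the set of exits and $A^v=A_0v$. Part a) of the next lemma shows that $A^v$ is unique.

**Lemma 4.1.**

a) *If two heads $A,A'$ have the same last element and $A'\subseteq A$, then $A'=A$.*

b) *A path begins with the head $A$ if and only if it contains no exit of $A$.*

c) *With $n^{O(1)}$ oracle calls we can test whether a sequence is a head and find its exits.*

*The mirror statements hold for terminal segments.*

**Proof.** a) Let $P=AB$ and $Q=A'B'$ be paths. The subset $A'\cup B$ of $P$ contains a path, so it is all of $P$. Thus $A$ and $A'$ are equal as sets. For $e\in A$, let $A_e,A'_e$ be their initial segments ending in $e$. The union of $A_e$ with the part of $Q$ after $e$ lies in $Q$ and contains a path. Hence $A'_e\subseteq A_e$. By symmetry these sets are equal for every $e$, so the orders agree.

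b) Suppose that $P$ begins with $A$ and contains an exit $v$. The head of $P$ ending in $v$ contains $A_0v$, so it equals $A_0v$ by a). Then $A_0v$ is an initial segment of $A$, a contradiction.

Conversely, suppose that $P$ does not begin with $A$. By (2.1), it is not a proper initial segment of $A$. Its first element that deviates from $A$ is therefore an exit.

c) To test $A$, start with $X=U$ and ask for a path in $X$. Answer yes if it begins with $A$. Answer no if there is no path, or if the path is a proper initial segment of $A$. Otherwise delete its first deviating element from $X$ and repeat. If $A$ is a head, only exits are deleted, so the answer is correct by b). The exits are found by testing all sequences $A_0v$. ∎

Consequently, the paths with a prescribed initial and terminal segment form a restriction that we can compute. We can also find a path $AB$ with $B$ avoiding a given set $F$, if there is one, by calling the oracle on the complement of $\operatorname{Ex}(A)\cup(F\setminus A)$.

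The next lemma justifies the definition of $\circ$. For earlier work on choosing switches that respect the order, see [5].

**Lemma 4.2.** *Let $A,A'$ be heads ending in $f$, and let $AB$ be a path.*

a) *If $B$ contains no exit of $A'$, then $A'B$ is a path.*

b) *If $B=MvS$, where $v$ is the last exit of $A'$ in $B$, then $(A')^vS$ is a path.*

c) *A join of $A'$ and $B$ that contains $f$ equals $A'B$. The path in a) or b) is the unique join with shortest terminal segment.*

**Proof.** a) By (2.2) there is a path in $A'\cup B$. It has no exit of $A'$, so it is $A'B_1$ with $B_1\subseteq B$. The mirror form of Lemma 4.1 a), applied to $fB_1$ and $fB$, gives $B_1=B$.

b) Write $(A')^v=A_0v$, and let $a$ be the element following $A_0$ in $A'$. We first show that $a\notin S$. Otherwise write $S=S_0aS_1$. Every exit of $A_0a$ is an exit of $A'$, so $S_1$ contains none. By a), $A_0aS_1$ is a path. It has no exit of $A'$, so it begins with $A'$ and contains $f$. But $f$ lies neither in $A_0$ nor in $S$, a contradiction.

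Every exit of $A_0v$ is either $a$ or an exit of $A'$. Hence $S$ contains none. Apply a) to the heads $AMv$ and $A_0v$.

c) A join containing $f$ has the form $A'B_1$, and $B_1=B$ as in a). A join without $f$ does not begin with $A'$, so its terminal part contains an exit of $A'$. Thus $A'B$ is the only join in case a). In case b), $A'B$ is not a path, so the terminal part of every join includes $vS$. If it equals $vS$, the initial part is determined by the uniqueness of $(A')^v$. ∎

For a family $\mathcal T$, let $K(\mathcal T)$ be the set of elements common to all its paths. A *$\delta$-routine* takes a nonempty restriction $\mathcal T$ of $\mathcal S$ and returns a path $Q\in\mathcal T$ with

$$r(Q)\ge r(P)-\delta\,|P\setminus K(\mathcal T)|\qquad\text{for all }P\in\mathcal T. \tag{4.1}$$

The next lemma compares two heads. Its essential feature is that the error depends only on a piece $M$ which two different replacements both skip.

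**Lemma 4.3.** *Let $A,A'$ be distinct heads ending in $f$. With $n^{O(1)}$ oracle calls and at most $n$ calls of a $\delta$-routine, we can compute a number $g(A,A')$ with the following properties.*

(i) *Some path $AD$ satisfies $g(A,A')=r(AD)-r(A'\circ D)$.*

(ii) *For every path $AB$ there are a factorization $B=MC$ and a join $T$ of $A'$ and $B$ such that*

$$r(T)\ge r(AB)-g(A,A')-\delta\,|M\setminus K(\mathcal S)|, \tag{4.2}$$

*and each of $T$ and $A'\circ B$ is an initial segment of $A'$ followed by a terminal segment of $C$.*

**Proof.** *Case 1: there is a sequence $S$ such that $AS$ and $A'S$ are paths.* By Lemmas 4.1 b) and 4.2 a), this means that some continuation of $A$ avoids $\operatorname{Ex}(A')$. We can test this and find $S$.

Put $g(A,A')=r(AS)-r(A'S)$, which satisfies (i). For any path $AB$, switching with $A'S$ gives

$$r(A'\circ B)+r(AS)\ge r(AB)+r(A'S).$$

So (ii) holds with $M$ empty and $T=A'\circ B$.

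*Case 2: there is no such sequence.* Call an exit $v$ of $A'$ *usable* if there is a path $(A')^vS_v$ with $S_v$ disjoint from

$$\operatorname{Ex}(A)\cup\operatorname{Ex}(A')\cup\{f\}.$$

Find all usable exits and fix one $S_v$ for each. We have:

(4.3) For every path $AB$, the sequence $B$ contains an exit of $A'$, and the last such exit is usable.

Indeed, an exit exists because Case 1 fails. Lemma 4.2 b) shows that the last one is usable, since $B$ contains neither $f$ nor an exit of $A$.

For usable $v$, let $\mathcal T_v$ be the restriction consisting of the paths that begin with $A$ and end with $vS_v$. Since $f\notin vS_v$, these paths have the form $AM'vS_v$. If $\mathcal T_v$ is nonempty, let $Q_v$ be the path that the $\delta$-routine returns for it. Put

$$g(A,A')=\max_v\ \bigl[r(Q_v)-r((A')^vS_v)\bigr]. \tag{4.4}$$

We show below that some $\mathcal T_v$ is nonempty. Property (i) holds because $A'\circ(M'vS_v)=(A')^vS_v$ by Lemma 4.2.

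Now let $AB$ be any path. Write $B=MvB_1$, where $v$ is the *first* usable exit in $B$. We claim that

$$P^*=AMvS_v$$

is a path. The heads $AMv$ and $(A')^v$ both end in $v$, so $W=(AMv)\circ S_v$ is defined. It has no exit of $A$ and hence begins with $A$. As $f\notin S_v$, its initial part includes all of $A$.

If $W\ne P^*$, then $W$ omits $v$ by Lemma 4.2 c). So $W=AM_1S_1$, with $M_1$ an initial segment of $M$ and $S_1$ a terminal segment of $S_v$. By (4.3), $M_1S_1$ contains a usable exit. That exit is not in $S_v$, so it is in $M$. This contradicts the choice of $v$ and proves the claim.

Thus $P^*\in\mathcal T_v$, and $P^*\setminus K(\mathcal T_v)\subseteq M\setminus K(\mathcal S)$. By (4.1) and (4.4),

$$r(P^*)-r((A')^vS_v)\le g(A,A')+\delta\,|M\setminus K(\mathcal S)|.$$

Switch $AB$ and $(A')^vS_v$ at $v$. The results are $P^*$ and $T=(A')^v\circ B_1$, so

$$r(T)\ge r(AB)-\bigl[r(P^*)-r((A')^vS_v)\bigr].$$

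Together these inequalities give (4.2).

Finally, put $C=vB_1$. The path $T$ either is $(A')^vB_1$, or is an initial segment of $A'$ followed by a terminal segment of $B_1$. In both cases it has the required form. So does $A'\circ B$, because the last exit of $A'$ in $B$ lies in $C$. ∎

## 5. Proof of the upper bound

We grow heads one element at a time, as in the shortest path algorithm of [7]. The following lemma allows arbitrary pairwise decisions between heads. They need not be transitive.

**Lemma 5.1.** *Let $\phi$ be a function on $\mathcal S$ that we can evaluate, and let $w\in\mathbf R_+^U$. Suppose that a rule names a winner between any two distinct heads with the same last element. Suppose also that, whenever $A'$ beats $A$ and $AB$ is a path, some join $A_0B_0$ of $A'$ and $B$, with terminal part $B_0$, satisfies*

$$\phi(A_0B_0)\ge\phi(AB)-w(B\setminus B_0). \tag{5.1}$$

*Then $O(n^4)$ uses of the rule and $n^{O(1)}$ further steps find a path $Q$ with $\phi(Q)\ge\phi(P)-w(P)$ for every path $P$.*

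**Proof.** Let $\mathcal H_0$ contain only the empty head. In round $t=1,\dots,n$, do the following for each $f\in U$. Take all heads $Hf$ with $H\in\mathcal H_{t-1}$. As long as two remain, compare two of them and discard the loser. Obtain $\mathcal H_t$ by adding the survivors to $\mathcal H_{t-1}$.

Each $\mathcal H_t$ is closed under taking initial segments and has at most $n^2+1$ members. This gives the stated number of comparisons. We return a path in $\mathcal H_n$ with largest $\phi$.

Fix a path $P$. We show by induction on $t$ that there is a path $HD$ such that $H\in\mathcal H_t$, the sequence $D$ is a terminal segment of $P$ of length at most $n-t$, and

$$\phi(HD)\ge\phi(P)-w(P\setminus D). \tag{5.2}$$

For $t=0$ take $D=P$. Suppose that $HD$ works for $t-1$. If $D$ is empty, it also works for $t$. Otherwise write $D=fB$.

Consider the competitors $A$ at $f$ in round $t$ for which $AB$ is a path and $\phi(AB)\ge\phi(HD)$. The head $Hf$ is one of them. Choose one that stays in the competition longest. If it survives, the path $AB$ works for $t$.

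Otherwise some $A'$ beats $A$. Take the join $A_0B_0$ of (5.1). If it contained $f$, it would be $A'B$ by Lemma 4.2 c), and we would have $\phi(A'B)\ge\phi(AB)$. This contradicts the choice of $A$. So $A_0$ is a proper initial segment of $A'$ and belongs to $\mathcal H_{t-1}$. The sets $P\setminus D$ and $B\setminus B_0$ are disjoint subsets of $P\setminus B_0$. By (5.1) and (5.2), the path $A_0B_0$ works for $t$.

For $t=n$ the segment $D$ is empty, and the lemma follows. ∎

We now prove Theorem 2.5 in four steps.

**i) Halving the error.** We construct a $(\delta/2)$-routine from $n^{O(1)}$ calls of a $\delta$-routine. Its input is itself a switching clutter, which we denote by $\mathcal S$. Put $K=K(\mathcal S)$.

To compare $A$ and $A'$, compute both numbers of Lemma 4.3. Let $A'$ win if $g(A,A')<g(A',A)$, and break ties arbitrarily.

Suppose that $A'$ wins, and let $AB$ be a path. By property (i), some path $A'D$ has $g(A',A)=r(A'D)-r(A\circ D)$. Switching it with $AB$ gives

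$$r(A'\circ B)\ge r(AB)+g(A',A).$$

Add this to (4.2) and use $g(A,A')\le g(A',A)$:

$$r(A'\circ B)+r(T)\ge 2r(AB)-\delta\,|M\setminus K|.$$

So one of these two joins has value at least $r(AB)-(\delta/2)|M\setminus K|$. The terminal parts of both avoid $M$. Hence (5.1) holds for $\phi=r$, with $w$ equal to $0$ on $K$ and to $\delta/2$ elsewhere. Lemma 5.1 gives the $(\delta/2)$-routine.

A single oracle call is an $R$-routine. Indeed, (4.1) follows from $0\le r\le R$ if $P\not\subseteq K(\mathcal T)$. If $P\subseteq K(\mathcal T)$, then $P$ is the only path of $\mathcal T$ by (2.1).

After $j$ halvings the error is at most $nR/2^j$. Since $r$ is integer, the answer is exact once $2^j>nR$. We can therefore maximize $r$ on any restriction in $n^{O(\log nR)}$ steps.

**ii) Small values.** We give a second method, which finds a path of value at least $\rho$ in a restriction or reports that none exists. For $\rho=0$, call the oracle.

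For $\rho\ge1$, start with a set $\mathcal H$ containing only the empty head. Examine, once each, the heads $Hf$ with $H\in\mathcal H$, including those that arise as $\mathcal H$ grows. If no member of $\mathcal H$ ends in $f$, search recursively for a path of value at least $\rho-1$ beginning with $Hf$. If one is found, store it as $Q_f$ and add $Hf$ to $\mathcal H$. This takes at most $n(n+1)$ recursive calls.

Then test the members of $\mathcal H$, and every sequence formed by an initial segment of an examined head and a terminal segment of a stored path. Return a path of value at least $\rho$ if one is among them.

To prove correctness, suppose that such a path exists. Choose one of the form $HD$, with $H\in\mathcal H$ and $D$ as short as possible. If $D$ is empty, the path is tested. Otherwise write $D=fB$ and $A=Hf$. A recursive search from $A$ would succeed, so there is a stored path $Q_f=A'B'$ with $A'\in\mathcal H$ ending in $f$. By (2.3),

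$$r(A'\circ B)+r(A\circ B')\ge2\rho-1.$$

The set $\mathcal H$ is closed under initial segments, so the choice of $D$ gives $r(A'\circ B)\le\rho-1$. Thus $A\circ B'$ has value at least $\rho$, and it is tested.

Trying $\rho=R,R-1,\dots,0$ maximizes $r$ in $n^{O(R)}$ steps. Together with i), this gives a $0$-routine with $n^{O(\mu)}$ steps.

**iii) Separation.** Let $x\ge0$, and compute $g$ with the $0$-routine. Switching the two paths supplied by property (i) shows that

$$g(A,A')+g(A',A)\le0.$$

Hence at least one of the two numbers

$$x(A')-x(A)+g(A,A'),\qquad x(A)-x(A')+g(A',A)$$

is nonpositive. Name the heads so that the first is nonpositive, and let $A'$ win. For any path $AB$, the join $T$ of Lemma 4.3 satisfies

$$r(T)-x(T)\ \ge\ r(AB)-g(A,A')-x(A')-x(B)\ \ge\ r(AB)-x(AB).$$

Lemma 5.1, with $\phi(P)=r(P)-x(P)$ and $w=0$, proves a). The number of steps does not depend on $x$.

**iv) Optimization.** We check nonnegativity and the bounds directly and then apply a). This is a strong separation oracle for a pointed rational polyhedron whose inequalities have known encoding length. For such a polyhedron, the ellipsoid method finds an optimal vertex, or detects infeasibility or unboundedness, in oracle-polynomial time [2, Chapter 6]. The system (1.1) with integer bounds describes an integer polyhedron [1, Theorem 2.8 a) and Section 3.1], so the vertex is integer. This proves b). ∎

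**Remark 5.2.** Two questions remain open. First, when $R$ is unbounded but smaller than every power of $n$, we only know that the exponent lies between the orders $\log R$ and $\min\{R,\log n\}$. Second, Hoffman allows the switched path to be any path in $A'\cup B$. Our lower bounds cover that model. Our upper bound is proved for loop erasure, and by reversal for its mirror image, and we do not know whether it holds for arbitrary choices.
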